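# On the Limits of Adding Heads to Low-Rank Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank attention may need exponentially many heads to imitate one head of higher rank. We ask whether enough heads always suffice, and show that they do not. For tokens drawn uniformly from the sphere in dimension $d\ge 2r+2$, we characterize the smooth softmax heads that can be approximated by unlimited numbers of generalized rank-$r$ heads. In particular, a head of rank $R\le d/2$ with query-key normalization can be approximated on $N$ tokens if and only if $r\ge\min(N,R)$. We also determine how large the remaining error can be. Every attention head, with any score function, is within squared error $2^{-r}$ of rank-$r$ attention. This bound is asymptotically attained by nearest neighbor search in a subspace, for which we compute the exact long-context error.

## 1 Introduction

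The size of an attention layer is governed by its number of heads $H$ and their rank $r$. Amsel, Yehudai and Bruna [AYB24] showed that heads are a poor substitute for rank. One full-rank head finds the nearest neighbor of a query among points on the sphere $\mathbb S^{d-1}$. When $r\ll d$, reaching squared error $\epsilon$ takes roughly $(d/r)^{\Omega(1/\epsilon)}$ heads, and exponentially many when $\epsilon\lesssim 1/d$. Their bounds hold for *generalized* heads, whose attention weights are arbitrary functions of the query and of an $r$-dimensional projection of the context.

That result is modeled on depth separation for feedforward networks. There, a universal approximation theorem guarantees that enough width always works, so only efficiency is at stake. We ask the corresponding question for attention:

> Can missing rank always be made up for by adding heads? If not, when can it, and how much error remains?

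For the nearest neighbor function, enough heads do work. Once the query $y$ is fixed, the winner is determined by the one-dimensional projections $\langle x_i,y\rangle$. Rank-one generalized heads can therefore divide the possible queries among themselves.

Now change the task slightly. Compare each token with the query by the cosine similarity of their first $R$ coordinates, and return the best token in full. This is retrieval of a record by its key. It is what a single rank-$R$ head computes under query-key normalization [HDPC20], a form of which is used in large transformers [D+23]. For $R=d$ it is the original nearest neighbor function.

One might expect a smaller $R$ to make the task easier for low-rank heads. We show that it can make the task impossible. If $r+2\le R\le d-r$, then the best error of rank-$r$ attention, with no limit on the number of heads or the size of the weights, converges to a positive constant as the context grows. For large $d$, this constant tends to $2^{-r}$.

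### 1.1 Our Contributions

- In Section 4, we characterize when heads can replace rank. On at most $r$ tokens, rank-$r$ attention is universal. On $r+2$ or more tokens, with $d\ge2r+2$, it approximates a smooth softmax head if and only if, for almost every query, the score depends on just $r$ linear features of the token.
- In the same section, we obtain a strict rank hierarchy for query-key normalized attention, with the exact threshold $r=\min(N,R)$. One normalized head of rank $r+1$ on $r+1$ tokens can be a constant distance from every rank-$r$ layer, where the constant does not depend on $d$.
- In Section 5, we show that the irreducible error is at most $2^{-r}$ for every score function and context length. We compute its long-context limit for the subspace nearest neighbor function, which shows that $2^{-r}$ is optimal.

## 2 Related Work

**Limitations of low-rank attention.** The closest work is [AYB24], from which we take the model. Its targets, the nearest neighbor function and a biased variant, can be approximated arbitrarily well on the sphere by generalized rank-one heads. So can every dot-product head (Fact 1). Any lower bound for these targets in this model must therefore restrict the size of the layer. Ours do not.

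Bhojanapalli et al. [BYR+20] show that a single head of rank below the context length cannot produce every attention pattern. Sanford, Hsu and Telgarsky [SHT23] prove lower bounds on the rank of one head, and on the product of rank, head count and precision. Other lower bounds concern layers with too few heads [YJB+25, RST26], or kernel attention with a fixed number of heads [Opa26]. We know of no earlier rank separation for generalized attention that survives unlimited heads.

**Ridge functions.** Sums of functions of $r$-dimensional projections of a single vector are dense, and their approximation rates are known [GSSV24]. For restricted families of projections, density in Euclidean space fails exactly when a nonzero polynomial vanishes on all the available frequencies [LP93]. Attention is a restricted family, since a head applies the same projection to every token. This criterion motivates our approach. It does not apply directly, because our tokens lie on spheres and the attention weights multiply full-rank values.

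**Tools.** Pfaffian differential operators describe the ranges of Radon transforms on Grassmannians [Kak99, GK03]. The restriction on highest weights behind this is classical [Gel74]. We modify the Pfaffian so that it also annihilates the value factor, and connect it to the score function through Lovász's matroid parity theorem [Lov80]. The upper bound combines the Hoeffding decomposition [Hoe48] with a martingale representation familiar from survival analysis [EJ90].

## 3 Setting and Notations

**Data distribution.** Let $\tau$ be the uniform probability measure on $\mathbb S=\mathbb S^{d-1}$. The tokens $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ and the query $y$ are independent with law $\tau$. Throughout, the context length is $N\ge2$ and the rank is $r\ge1$.

**Generalized attention.** Following [AYB24], a *rank-$r$ layer* is a function
$$g(X;y)=\sum_{h=1}^H V_hX\,\phi_h(K_h^\top X,\,y),$$
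where $V_h\in\mathbb R^{d\times d}$, $K_h\in\mathbb R^{d\times r}$, and each $\phi_h$ is a Borel map into the probability simplex in $\mathbb R^N$. The *irreducible error* of a square-integrable target $f$ is
$$\mathcal E_r(f)=\inf_g\ \mathbb E\,\|f(X;y)-g(X;y)\|^2 ,$$
where the infimum is over rank-$r$ layers with any finite number of heads.

**Scored heads.** A Borel score $s:\mathbb S\times\mathbb S\to\mathbb R$ defines the softmax head
$$f_s(X;y)=\frac{\sum_i e^{s(x_i,y)}x_i}{\sum_i e^{s(x_i,y)}} .$$
The corresponding hardmax head returns the token of highest score, averaging over ties.

We call $s$ *regular* if, for almost every $y$, the function $s(\cdot,y)$ is $C^\infty$ outside some linear subspace of codimension at least two. This includes all smooth scores, such as dot products, squared Mahalanobis distances, and neural network scores with smooth activations.

The *ridge rank* of a function on $\mathbb S$, written $\operatorname{rk}$, is the least dimension of a subspace $A$ such that the function agrees almost everywhere with a function of the orthogonal projection $P_Ax$.

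**Normalized heads.** A *normalized head of rank $R\ge2$* is $f_s$ with
$$s(x,y)=\beta\,\frac{\langle K^\top x,\;Q^\top y\rangle}{\|K^\top x\|\,\|Q^\top y\|},$$
where $K,Q\in\mathbb R^{d\times R}$ have rank $R$ and $\beta>0$.

**Subspace nearest neighbor function.** Let $P$ be the projection onto the first $R$ coordinates. We write $f_{R,\beta}$ for the normalized head with score $\beta\cos\angle(Px,Py)$. Its hardmax version is
$$f_{R,\infty}(X;y)=\operatorname*{arg\,min}_{x\in\{x_1,\dots,x_N\}}\angle(Px,Py).$$
The nearest neighbor function of [AYB24] is $f_{d,\infty}$.

## 4 Low-Rank Separation for Any Number of Heads

There are two simple situations in which enough heads suffice.

**Fact 1 (Approximation with Unlimited Heads).** *We have $\mathcal E_r(f)=0$ in each of the following cases:*

1. *$N\le r$, and $f$ is any square-integrable function.*
2. *$f(X;y)=X\phi(K(y)^\top X,y)$, where $\phi$ is simplex-valued and $K(y)\in\mathbb R^{d\times r}$ may depend on the query.*

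The proof is in Appendix A. The second case, with $r=1$, covers dot-product heads of every rank. Our first main result says that, for softmax heads, these are essentially the only two situations.

**Theorem 2 (Characterization of Approximable Heads).** *Let $d\ge2r+2$ and let $s$ be a regular score. Assume one of the following:*

1. *$N\ge r+2$.*
2. *$N=r+1$, and $s(\cdot,y)$ is semialgebraic for almost every $y$.*

*Then $\mathcal E_r(f_s)=0$ if and only if $\operatorname{rk}s(\cdot,y)\le r$ for almost every $y$.*

Normalized scores are regular and semialgebraic, and their ridge rank can be computed.

**Corollary 3 (Rank Hierarchy for Normalized Heads).** *Let $f$ be a normalized head of rank $R$.*

1. *If $R\le d/2$, then $\mathcal E_r(f)=0$ if and only if $r\ge\min(N,R)$.*
2. *If $K$ has orthonormal columns and $d\ge2r+2$, then $\mathcal E_r(f)=0$ if and only if $r\ge\min(N,\,R,\,d-R+1)$.*
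3. *If $r<\min(N,R)$, there is $c=c(r,R,N,\beta)>0$ such that $\mathcal E_r(f_{R,\beta})\ge c$ for all $d\ge2R$.*

Both results are proved in Appendix B. Part 1 holds for every choice of weights and temperature. Part 2 locates the setting of [AYB24] at the endpoint $R=d$, where the required rank drops to one. Part 3 already applies with two tokens: the head $f_{2,1}$ is an absolute constant away from every rank-one layer, in every dimension $d\ge4$.

**Proof intuition.** The attention weights of a rank-$r$ head do not change when the tokens are rotated together in the orthogonal complement of its key space. This limits the representations of the rotation group in which the head can have energy, and the limitation is the same for every key space. We construct one differential operator $Z$, with leading part the cube of a Pfaffian, that annihilates all rank-$r$ heads. It then annihilates their sums and limits as well.

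When $Z$ is applied to a softmax head, the highest power of the softmax denominator comes with the coefficient
$$\det\big[x_1,\nabla s(x_1),\dots,x_{r+1},\nabla s(x_{r+1})\big]^3 .$$
We show that this term cannot be cancelled. So if the head is approximable, no $r+1$ of the planes $\operatorname{span}(x,\nabla s(x))$ are independent. Lovász's theorem then supplies an $r$-dimensional subspace that meets all of these planes, and the score depends only on the projection onto it.

## 5 The Irreducible Error in Long Contexts

We next ask how large $\mathcal E_r$ can be. The upper bound needs no regularity.

**Theorem 4 (Upper Bound for Every Head).** *Let $f$ be the softmax or hardmax head of any Borel score. For all $d$ and all $N>r$,*
$$\mathcal E_r(f)\le\prod_{j=0}^{r-1}\frac{N-1-j}{2N-1-j}<2^{-r}.$$

The subspace nearest neighbor function shows that the constant $2^{-r}$ cannot be lowered.

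**Theorem 5 (Exact Error for Subspace Nearest Neighbors).** *Fix $r$ and $R\ge r+2$. As $N\to\infty$,*
$$\mathcal E_r(f_{R,\infty})\longrightarrow 2^{-r}\Big(1-\big(\mathbb E\|Px\|\big)^2\Big),$$
*uniformly over all $d\ge R+r$. The limit is at least $2^{-r}(1-R/d)$.*

Both theorems are proved in Appendix C. The factor in parentheses is the limiting variance of the target given the query. Thus, in the range of the theorem, each additional unit of rank halves the unexplained variance, and no number of heads reduces it further. Because the convergence is uniform, the context length needed does not grow with $d$.

Since $f_{R,\beta}\to f_{R,\infty}$ in $L^2$ as $\beta\to\infty$, the constant $2^{-r}$ is also optimal for softmax heads.

**Proof intuition.** Decompose the target into interactions among $k$ tokens. In a long context, order $k$ carries a fraction $2^{-k}$ of the variance. Orders $k\le r$ are captured completely, as in Fact 1.

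An interaction of order $k>r$ is concentrated on the event that all $k$ tokens have keys nearly parallel to the query's. When we magnify this region, $Z$ becomes an operator with constant coefficients in the magnified directions. Such an operator has no nonzero square-integrable solutions. In the limit, rank-$r$ layers therefore capture none of this interaction, and the fraction lost is $\sum_{k>r}2^{-k}=2^{-r}$.

## 6 Conclusions and Limitations

Rank determines what an attention layer can approximate at all, as well as how efficiently it does so. With unlimited heads, the required rank is essentially the smaller of the context length and the ridge rank of the score. Dot-product scores have ridge rank one, which hides this distinction. Normalizing the keys is enough to expose it.

Our results concern one layer acting directly on spherical tokens. A preceding MLP could normalize the keys itself, so we make no claim about deep transformers. The error $2^{-r}$ is negligible at the ranks used in practice, where the number of heads is the binding constraint. Our upper bounds use generalized heads and do not control their number, and the constant in Corollary 3 is not explicit. Theorem 2 leaves open the range $d<2r+2$, as well as $N=r+1$ for scores that are not semialgebraic.

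## References

- [AYB24] N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153.
- [Bré81] P. Brémaud. *Point Processes and Queues*. Springer, 1981.
- [BYR+20] S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, S. Kumar. Low-rank bottleneck in multi-head attention models. ICML 2020.
- [D+23] M. Dehghani et al. Scaling vision transformers to 22 billion parameters. ICML 2023.
- [Dix96] J. Dixmier. *Enveloping Algebras*. AMS, 1996.
- [EJ90] B. Efron, I. Johnstone. Fisher's information in terms of the hazard rate. *Ann. Statist.* 18, 1990.
- [Gel74] S. Gelbart. A theory of Stiefel harmonics. *Trans. AMS* 192, 1974.
- [GK03] F. Gonzalez, T. Kakehi. Pfaffian systems and Radon transforms on affine Grassmann manifolds. *Math. Ann.* 326, 2003.
- [GSSV24] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.
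- [HDPC20] A. Henry, P. R. Dachapally, S. Pawar, Y. Chen. Query-key normalization for transformers. Findings of EMNLP 2020.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
- [Kak99] T. Kakehi. Integral geometry on Grassmann manifolds and calculus of invariant differential operators. *J. Funct. Anal.* 168, 1999.
- [Kna02] A. Knapp. *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser, 2002.
- [Lov80] L. Lovász. Selecting independent lines from a family of lines in a space. *Acta Sci. Math. (Szeged)* 42, 1980.
- [LP93] V. Ya. Lin, A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory* 75, 1993.
- [Opa26] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.
- [RST26] R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
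- [SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS 2023.
- [YJB+25] P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662.

## Appendix A: The Closure of Rank-$r$ Attention

Let $\mathcal R_N\subseteq L^2(\tau^{\otimes N})$ be the closed linear span of the *generators*
$$\ell(X)\,\psi(K^\top X),\qquad \ell\text{ affine},\quad \psi\text{ bounded Borel},\quad K\in\mathbb R^{d\times r}.$$
Polynomial $\psi$ give the same space, because polynomials are dense in $L^2$ of the compactly supported law of $K^\top X$.

**Lemma 6.**

1. *If $f_1,\dots,f_d$ are the coordinates of $f$, then $\mathcal E_r(f)=\mathbb E_y\sum_{a}\operatorname{dist}^2(f_a(\cdot\,;y),\mathcal R_N)$.*
2. *$\mathcal R_N$ contains every square-integrable function of at most $r$ tokens.*
3. *Integrating out one token maps $\mathcal R_N$ into $\mathcal R_{N-1}$.*

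*Proof.* (1) For fixed $y$, each coordinate of a layer is a sum of generators. This gives "$\ge$".

For the converse, let $\mathcal R'$ be the closed span of the functions $\langle v,x_i-x_N\rangle\psi(K^\top X)$. For bounded Borel $\chi$, the function
$$e_a\,\langle v,x_i-x_N\rangle\,\psi(K^\top X)\,\chi(y)$$
is a difference of two heads with value matrix $e_av^\top/\delta$. Their attention weights are $\frac1N\mathbf 1+\delta\psi\chi\,(e_i-e_N)$ and $\frac1N\mathbf 1$, for small $\delta>0$. Hence the closure of the layers contains $L^2(\tau;\mathcal R')^d$, and it suffices to show that $\mathcal R'=\mathcal R_N$.

Consider $\psi(K^\top X)$. We may assume that $K$ has a nonzero column $k$. Then $u=\langle k,x_1-x_N\rangle$ is a function of $K^\top X$ and is nonzero almost surely. So
$$\psi=\lim_{\delta\to0}\ u\cdot\frac{\psi\,\mathbf 1[|u|>\delta]}{u}\in\mathcal R'.$$
Next, let $\Psi$ be a polynomial on $\mathbb R^{r\times N}$. Differentiating $\Psi((K+tve_1^\top)^\top X)\in\mathcal R'$ at $t=0$ gives
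$$\sum_i\langle v,x_i\rangle\,(\partial_{1i}\Psi)(K^\top X)\in\mathcal R'.$$
Modulo $\mathcal R'$, we can replace every $\langle v,x_i\rangle$ here by $\langle v,x_j\rangle$, for any fixed $j$. The directional derivative $\sum_i\partial_{1i}$ is surjective on polynomials. Thus $\mathcal R'$ contains all polynomial generators.

(2) A product $\prod_{j=1}^r\exp\langle k_j,x_{i_j}\rangle$ is a function of $K^\top X$ for $K=(k_1,\dots,k_r)$. By Stone–Weierstrass, these products span a dense set of functions of $x_{i_1},\dots,x_{i_r}$.

(3) Write $\ell=\ell_0(x_1,\dots,x_{N-1})+\langle v,x_N\rangle$. The integral of $\ell\psi$ over $x_N$ is $\ell_0\psi_0+\psi_1$, where $\psi_0$ and $\psi_1$ are bounded functions of $K^\top x_1,\dots,K^\top x_{N-1}$. Integration is continuous on $L^2$, so the claim extends to the closure. ∎

**Proof of Fact 1.** In both cases, every coordinate of $f(\cdot\,;y)$ lies in $\mathcal R_N$. This follows from Lemma 6(2) in the first case and from the definition in the second. Apply Lemma 6(1). ∎

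## Appendix B: Proofs from Section 4

From now on, $\kappa=r+1$. We construct the annihilating operator in B.1 and relate ridge rank to independent planes in B.2. We combine the two in B.3 and treat normalized heads in B.4.

### B.1 An Operator That Annihilates Every Head

The irreducible complex representations $V_\lambda$ of $SO(n)$, $n\ge3$, are indexed by highest weights $\lambda\in\mathbb Z^{\lfloor n/2\rfloor}$, whose entries are nonincreasing in absolute value. We use three standard facts ([Kna02, Chapters V and IX], [Dix96, §§7.3–7.4]).

- **Branching.** If $V_\mu$ occurs in the restriction of $V_\lambda$ to $SO(n-1)$, then $|\mu_j|\ge|\lambda_{j+1}|$ for $j<\lfloor n/2\rfloor$. In particular, restriction lowers the number of nonzero entries by at most one.
- **Tensor products.** For $SO(2\kappa)$, every constituent of $V_\lambda\otimes\mathbb C^{2\kappa}$ has highest weight of the form $\lambda\pm e_j$.
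- **Harish-Chandra isomorphism.** Let $p(l_1,\dots,l_\kappa)$ be a polynomial invariant under permutations and even numbers of sign changes. There is a central element of the enveloping algebra of $\mathfrak{so}(2\kappa,\mathbb C)$, of degree $\deg p$, that acts on $V_\lambda$ as the scalar $p(l)$ with $l_j=\lambda_j+\kappa-j$. Its leading part is the unique invariant polynomial whose restriction to the Cartan subalgebra is the leading part of $p$.

Let $N\ge\kappa$, and let $E\subseteq\mathbb R^d$ be a subspace of dimension $2\kappa$, with orthonormal coordinates indexed by $a,b$. Let $SO(E)$ rotate the first $\kappa$ tokens simultaneously, leaving the others fixed. This action on $\mathbb S^N$ is generated by the vector fields
$$L_{ab}=\sum_{i=1}^{\kappa}\Big(x_{ia}\frac{\partial}{\partial x_{ib}}-x_{ib}\frac{\partial}{\partial x_{ia}}\Big).$$
Write $\operatorname{Pf}(L)$ for the Pfaffian of this skew-symmetric matrix. It has degree $\kappa$.

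**Lemma 7.** *There is an operator*
$$Z=\operatorname{Pf}(L)^3+\big(\text{a real linear combination of products of fewer than }3\kappa\text{ of the }L_{ab}\big)$$
*such that $Zg=0$, in the sense of distributions, for every $g\in\mathcal R_N$.*

The order of the factors in the leading term is immaterial, since commutators of the $L_{ab}$ are linear in the $L_{ab}$.

*Proof.* By continuity, it suffices to treat a polynomial generator $\ell(X)\psi(K^\top X)$. Polynomials of bounded degree form a finite-dimensional representation of $SO(E)$.

The space $E\cap\ker K^\top$ has dimension at least $2\kappa-r=\kappa+1$. So $\psi(K^\top X)$ is fixed by a conjugate of $SO(\kappa+1)$, and so is its component in each irreducible summand $V_\lambda$. If that component is nonzero, then $\kappa-1$ branching steps lead from $\lambda$ to the zero weight. This forces $\lambda_\kappa=0$.

The affine function $\ell$ lies in a sum of trivial and standard representations. By the tensor product rule, $\ell\psi$ has components only in those $V_\lambda$ with $\lambda_\kappa\in\{-1,0,1\}$.

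Now take
$$p(l)=\prod_{j=1}^\kappa l_j(l_j^2-1).$$
This polynomial has the required invariance. Since $l_\kappa=\lambda_\kappa$, its central element annihilates $\ell\psi$. The leading part of $p$ is $(\prod_j l_j)^3$, which is the restriction of a nonzero multiple of $\operatorname{Pf}^3$. Rescaling and taking real parts of the coefficients gives $Z$. ∎

### B.2 Ridge Rank and Independent Planes

In B.2 and B.3 we fix the query and write $s=s(\cdot,y)$. This function is smooth on $\mathbb S\setminus\Lambda$, where $\Lambda$ is a subspace of codimension at least two. Let $\nabla s$ be its spherical gradient, and let $O\subseteq\mathbb S\setminus\Lambda$ be the open set where $\nabla s\ne0$. For $x\in O$, define the plane
$$\Pi(x)=\operatorname{span}(x,\nabla s(x)).$$
We call planes *independent* if their sum is direct. Two subspaces *meet* if their intersection is nonzero.

**Lovász's theorem [Lov80].** *If a finite family of planes in $\mathbb R^d$ contains no $r+1$ independent members, then there are subspaces $A$ and $A_1,\dots,A_n\supseteq A$ such that every plane meets $A$ or lies in some $A_j$, and*
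$$\dim A+\sum_j\Big\lfloor\frac{\dim A_j-\dim A}{2}\Big\rfloor\le r .$$

**Lemma 8.** *If $d\ge2r+2$ and $\operatorname{rk}s>r$, then there are $x_1,\dots,x_\kappa\in O$ whose planes are independent.*

*Proof.* Suppose there are no such points. We show that $\operatorname{rk}s\le r$. If $O$ is empty, then $s$ is constant, because $\mathbb S\setminus\Lambda$ is connected. Otherwise, choose a sequence that is dense in $O$ and in which any $d$ points are linearly independent. An i.i.d. uniform sample from $O$ has both properties almost surely.

Apply Lovász's theorem to the planes of the first $M$ points. A plane that does not meet $A$ lies in some $A_j$ with $\dim A_j\ge\dim A+2$. There are at most $r$ such $A_j$. Each has dimension at most
$$\dim A+2(r-\dim A)+1\le 2r+1<d,$$
so it contains fewer than $d$ of the points. After enlarging $A$, we have an $r$-dimensional subspace that meets all but at most $rd$ of the first $M$ planes.

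Let $M\to\infty$, and let $A$ now denote a limit point of these subspaces in the Grassmannian. Meeting is a closed condition, so $A$ meets all but at most $rd$ planes of the whole sequence. By density, it meets $\Pi(x)$ for every $x\in O$. Therefore
$$\nabla s(x)\in A+\mathbb Rx\qquad\text{for all }x\in\mathbb S\setminus(\Lambda\cup A).$$

For $z\in A$ with $\|z\|<1$, the fiber $\{x\in\mathbb S:P_Ax=z\}$ is a sphere of dimension $d-r-1\ge2$. Its tangent space at $x$ is $(A+\mathbb Rx)^\perp$. So $s$ is locally constant on the fiber, away from $\Lambda$.

For almost every $z$, the set $\Lambda\cap(z+A^\perp)$ is empty if $P_A\Lambda\neq A$, and has codimension at least two in $z+A^\perp$ if $P_A\Lambda=A$. In either case, removing it leaves the fiber connected. Hence $s$ agrees almost everywhere with a function of $P_Ax$. ∎

### B.3 Proof of Theorem 2

If $\operatorname{rk}s\le r$, then every coordinate of $f_s(\cdot\,;y)$ is a sum of generators. By Lemma 6(1), the theorem follows from the next lemma.

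**Lemma 9.** *Under the assumptions of Theorem 2, if $\operatorname{rk}s>r$, then $\langle v,f_s(\cdot\,;y)\rangle\notin\mathcal R_N$ for every $v\ne0$.*

*Proof.* Take $x_1,\dots,x_\kappa$ from Lemma 8. Let $E$ be the sum of their planes, and let $Z$ be the operator of Lemma 7. With $p_i=e^{s(x_i)}$, write
$$\langle v,f_s\rangle=\frac{U+b}{D+c},\qquad U=\sum_{i\le\kappa}p_i\langle v,x_i\rangle,\qquad D=\sum_{i\le\kappa}p_i .$$
Here $b$ and $c$ are the corresponding sums over $i>\kappa$, which $Z$ treats as constants. The product rule gives
$$Z\,\frac{U+b}{D+c}=\frac{\alpha(c)+b\,\gamma(c)}{(D+c)^{3\kappa+1}},$$
where $\alpha$ and $\gamma$ are polynomials in $c$. Their coefficients are polynomials in the $p_i$, the $x_i$, and the derivatives of $s$ at the $x_i$, for $i\le\kappa$.

The power $(D+c)^{-3\kappa-1}$ arises only from the leading part of $Z$, and only when every derivative falls on the denominator. Hence
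$$\gamma(-D)=(-1)^{3\kappa}(3\kappa)!\,\operatorname{Pf}(LD)^3,\qquad \alpha(-D)=U\,\gamma(-D).\tag{1}$$
The matrix $LD$ is $\sum_{i\le\kappa}p_i\big(x_i\nabla s(x_i)^\top-\nabla s(x_i)x_i^\top\big)$, restricted to $E$. So
$$\operatorname{Pf}(LD)=p_1\cdots p_\kappa\,\det\nolimits_E\big[x_1,\nabla s(x_1),\dots,x_\kappa,\nabla s(x_\kappa)\big],\tag{2}$$
where $\det_E$ is the determinant of the projections onto $E$. This determinant is nonzero at the chosen points, and therefore near them. Identities (1) and (2) remain valid when the $p_i$ are treated as formal variables.

Suppose that $\langle v,f_s\rangle\in\mathcal R_N$. By Lemma 7, on $(\mathbb S\setminus\Lambda)^N$ we have
$$\alpha(c)+b\,\gamma(c)=0.\tag{3}$$

*Case 1: $N>\kappa$.* Keep $x_1,\dots,x_\kappa$ at the chosen points, and fix all the other tokens except $x=x_N$. Then $c=c_0+e^{s(x)}$ and $b=b_0+e^{s(x)}\langle v,x\rangle$ for constants $b_0,c_0$.

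By (1) and (2), $\gamma$ is a nonzero polynomial. Whenever $s(x)$ avoids a certain finite set, we can therefore solve (3) to get $\langle v,x\rangle=h(s(x))$, with $h$ smooth off that set. Differentiating gives
$$v-\langle v,x\rangle x=h'(s(x))\,\nabla s(x).$$
Level sets of $s$ are nowhere dense in $O$. So $v\in\Pi(x)$ on a dense subset of $O$, and by continuity on all of $O$. Then $v\in\Pi(x_1)\cap\Pi(x_2)=\{0\}$, a contradiction.

*Case 2: $N=\kappa$ and $s$ is semialgebraic.* Now $b=c=0$, so (3) says that $\alpha(0)=0$. Fix $x_2,\dots,x_\kappa$, and move $x_1$ along a short great-circle arc in the direction $\nabla s(x_1)$. On this arc, $t=s(x_1)$ is a coordinate. The quantity $\alpha(0)$ is a polynomial in $p_1=e^t$ whose coefficients are continuous semialgebraic functions of $t$. Since $e^t$ is not algebraic on any interval, all these coefficients vanish.

Thus $\alpha(0)=0$ for every formal value of $p_1$. Choose $p_1=-\sum_{i\ge2}p_i\neq0$, so that $D=0$. By (1) and (2),
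$$0=U=\sum_{i\ge2}p_i\langle v,x_i-x_1\rangle .$$
The same argument applies at every nearby $x_1$, with $E$ unchanged. So $\langle v,\cdot\rangle$ is constant on an open subset of the sphere, which again gives $v=0$. ∎

### B.4 Proof of Corollary 3

Fix $y$ with $Q^\top y\ne0$. The score is
$$s(x)=\frac{\langle a,x\rangle}{\sqrt{x^\top Mx}},\qquad M=KK^\top,\quad 0\ne a\in\operatorname{range}M .$$
It is semialgebraic, and it is smooth outside $\ker M$, which has codimension $R\ge2$. We claim that
$$\operatorname{rk}s=\min_{t\in\mathbb R}\ \dim\big(\mathbb Ra+\operatorname{range}(M-tI)\big).\tag{4}$$
The inequality "$\le$" holds because $x^\top Mx=t+x^\top(M-tI)x$ on the sphere.

Conversely, suppose that $s$ is a function of $P_Ax$. Then $s$ is invariant under the orthogonal group of $A^\perp$. Invariance of its sign gives $a\in A$. It follows that $x^\top Mx=\langle a,x\rangle^2/s(x)^2$ is invariant too, so $M$ commutes with that group. Hence $M$ acts on $A^\perp$ as a scalar $t$, and $\operatorname{range}(M-tI)\subseteq A$. This proves (4).

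For $t=0$, the dimension in (4) is $R$. For $t\ne0$, the space contains both $\ker M$ and $a$, so its dimension is at least $d-R+1$. Equality holds at $t=1$ when $M$ is a projection. So $\operatorname{rk}s=R$ in part 1, and $\operatorname{rk}s=\min(R,d-R+1)$ in part 2. Both parts now follow from Fact 1 and Theorem 2. In part 1, note that $r<R$ implies $d\ge2r+2$.

For part 3 we compare dimensions. Fix $r,R,N$ and $\beta\in(0,\infty]$. For $d>R$, let $e_N(d)$ be the squared distance from coordinate $R+1$ of $f_{R,\beta}(\cdot\,;y)$ to $\mathcal R_N$. By rotation invariance, this distance is the same for all $y$ with $Py\ne0$, and for each of the last $d-R$ coordinates.

**Lemma 10.** *In every dimension $d\ge d_0>R$,*
$$\mathcal E_r(f_{R,\beta})\ge(1-R/d)\,(d_0-1)\,e_N(d_0).$$

*Proof.* Write $x_i=(\rho_ix_i',x_i'')$, where $x_i'$ is uniform on $\mathbb S^{d_0-1}$ and independent of $(\rho_i,x_i'')$. Once all the $(\rho_i,x''_i)$ are fixed, a generator in dimension $d$ becomes a generator in dimension $d_0$. So conditional expectation given $X'$ is a contraction that maps $\mathcal R_N$ in dimension $d$ into $\mathcal R_N$ in dimension $d_0$.

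The attention weights of $f_{R,\beta}$ depend only on $X'$. This conditional expectation therefore maps coordinate $R+1$ of the target to $\mathbb E\rho_1$ times the same coordinate of the $d_0$-dimensional target. Hence $e_N(d)\ge(\mathbb E\rho_1)^2e_N(d_0)$.

Let $G_n$ be a standard Gaussian vector in $\mathbb R^n$. Since $\operatorname{Var}\|G_n\|\le1$,
$$\mathbb E\rho_1=\frac{\mathbb E\|G_{d_0}\|}{\mathbb E\|G_d\|}\ge\sqrt{\frac{d_0-1}{d}} .$$
Finally, $\mathcal E_r(f_{R,\beta})\ge(d-R)\,e_N(d)$ by Lemma 6(1). ∎

Take $d_0=2R$. Lemma 9 gives $e_N(d_0)>0$, and part 3 follows. ∎

## Appendix C: Proofs from Section 5

### C.1 Proof of Theorem 4

Fix $y$. By Lemma 6, it suffices to approximate $f$ by a sum of functions of at most $r$ tokens each.

**Reduction to an exponential race.** In the softmax case, add independent standard Gumbel noise to the scores. Token $i$ then has the highest score with probability equal to its softmax weight. In the hardmax case, break ties with independent uniform variables. After a decreasing quantile transform, we obtain i.i.d. pairs $(x_i,T_i)$ with $T_i\sim\mathrm{Exp}(1)$ such that
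$$f=\mathbb E[x_*\mid X],$$
where $x_*$ is the token whose time is $T=\min_iT_i$. It suffices to approximate $x_*$ by a sum of functions of at most $r$ pairs, and then take the conditional expectation given $X$.

**Martingale representation.** Define
$$\mu(t)=\mathbb E[x_1\mid T_1=t],\qquad \bar\mu(t)=\mathbb E[x_*\mid T>t]=\int_t^\infty Ne^{-N(u-t)}\mu(u)\,du,$$
and let $h(t)=\mathbb E[\|x_1-\bar\mu(t)\|^2\mid T_1=t]$. Note that $\bar\mu'=N(\bar\mu-\mu)$ almost everywhere.

Consider the filtration that reveals $x_i$ at time $T_i$. For a bounded predictable process $Y$, set
$$I_i(Y)=Y(T_i)\big(x_i-\bar\mu(T_i)\big)-\int_0^{T_i}Y(t)\big(\mu(t)-\bar\mu(t)\big)\,dt .$$
This is a compensated integral against a marked point process of intensity $\mathbf 1[t\le T_i]$. No two of these processes jump simultaneously. The isometry for such integrals (see [Bré81]) states that, for any bounded predictable $Y_1,\dots,Y_N$,
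$$\mathbb E\Big\|\sum_iI_i(Y_i)\Big\|^2=\sum_i\int_0^\infty\mathbb E\big[Y_i(t)^2\,\mathbf 1[T_i\ge t]\big]\,h(t)\,dt.\tag{5}$$

Now take $Y_i(t)=\prod_{j\ne i}\mathbf 1[T_j\ge t]$. The differential equation for $\bar\mu$ gives, for every $u\ge0$,
$$\sum_iI_i\big(Y_i\mathbf 1_{(u,\infty)}\big)=\mathbf 1[T>u]\,\big(x_*-\bar\mu(u)\big).\tag{6}$$
The conditional variance of $x_*$ is at most one. So (5) and (6) imply
$$\int_u^\infty Ne^{-Nt}h(t)\,dt\le e^{-Nu}.\tag{7}$$

**Truncation.** Write each factor of $Y_i(t)$ as $e^{-t}+(\mathbf 1[T_j\ge t]-e^{-t})$, and expand the product. Let $Y_i^+$ be the sum of the terms with at least $r$ centered factors. Every other term contributes to $I_i(Y_i)$ a function of pair $i$ and at most $r-1$ further pairs. By (6) with $u=0$, the vector $x_*$ differs from a sum of functions of at most $r$ pairs by $\sum_iI_i(Y_i^+)$.

The terms of $Y_i^+(t)$ are orthogonal, and they are independent of $T_i$. Each centered factor has variance $e^{-t}(1-e^{-t})$. Therefore
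$$\mathbb E\,Y_i^+(t)^2=e^{-(N-1)t}B(t),\qquad B(t)=\Pr\big[\mathrm{Bin}(N-1,1-e^{-t})\ge r\big].$$
The function $B$ is nondecreasing, with $B(0)=0$. By (5), Fubini's theorem and (7), the squared error is
$$\int_0^\infty B(t)\,Ne^{-Nt}h(t)\,dt\le\int_0^\infty e^{-Nu}\,dB(u)=\mathbb E\,B(T).$$
The right side is the probability that at least $r$ of $N-1$ fresh exponential times precede all $N$ original times. Equivalently, the first $r$ of the $2N-1$ times are all fresh. This probability is the product in the theorem. ∎

### C.2 Proof of Theorem 5

We first prove convergence for fixed $d$. Fix $y$, and let $q=Py/\|Py\|$ and $m=R-1$. Decompose $\mathbb R^d=\mathbb R^m\oplus\mathbb R^{d-m}$, where the first factor is $\operatorname{range}P\cap q^\perp$ and the second has $q$ as its first basis vector. The hypotheses say that $m\ge\kappa$ and $d-m\ge\kappa$.

**Step 1: a surrogate target.** Let $\theta(x)=\angle(Px,q)$, and define
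$$t(x)=\tau\{x':\theta(x')\le\theta(x)\},\qquad W(x)=\|Px\|\,q+(I-P)x .$$
The variable $t$ is uniform on $[0,1]$. It is independent of the unit vector $W$, because $Px/\|Px\|$ is independent of $(\|Px\|,(I-P)x)$.

We have $\|x-W(x)\|\le\theta(x)$, and the smallest of the $N$ angles tends to zero in $L^2$. So we may replace the output $x_*$ by $W(x_*)$ without changing the limit.

Let $\xi$ be one coordinate of $W-\mathbb EW$, and let $\sigma^2=\mathbb E\xi^2$. Write $\xi_i=\xi(x_i)$ and $t_i=t(x_i)$. The corresponding centered coordinate of the surrogate target is
$$F=\sum_i\xi_i\prod_{j\ne i}\mathbf 1[t_j>t_i],\qquad \mathbb EF^2=\sigma^2 .$$
Since $\mathbb EW=(\mathbb E\|Px\|)\,q$, the variances of the coordinates sum to $1-(\mathbb E\|Px\|)^2$. By Lemma 6(1), it suffices to prove
$$\operatorname{dist}^2(F,\mathcal R_N)\to2^{-r}\sigma^2.\tag{8}$$

**Step 2: Hoeffding decomposition.** Every $g\in L^2(\tau^{\otimes N})$ is the orthogonal sum of its components
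$$g_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbb E[g\mid x_I],\qquad J\subseteq[N].$$
To find the components of $F$, write $\mathbf 1[t_j>t_i]=(1-t_i)+(t_i-\mathbf 1[t_j<t_i])$ and expand. The second summand has mean zero in $x_j$, and $\xi_i$ has mean zero given $t_i$. It follows that
$$F_{[k]}=\sum_{i\le k}\xi_i\,(1-t_i)^{N-k}\prod_{j\le k,\ j\ne i}\big(t_i-\mathbf 1[t_j<t_i]\big).\tag{9}$$

By Lemma 6(3), if $g\in\mathcal R_N$ then $g_J\in\mathcal R_{|J|}$. By Lemma 6(2), the components of $F$ of order at most $r$ lie in $\mathcal R_N$. Using the symmetry of $F$, we get
$$\sum_{k>r}\binom Nk\operatorname{dist}^2(F_{[k]},\mathcal R_k)\ \le\ \operatorname{dist}^2(F,\mathcal R_N)\ \le\ \sigma^2-\sum_{k=1}^r\binom Nk\|F_{[k]}\|^2 .\tag{10}$$

**Step 3: magnification.** Let $\varepsilon=N^{-1/m}$ and $\mathcal M=\mathbb R^m\times\mathbb S^{d-m-1}$. The map
$$\Phi_\varepsilon(z,w)=\frac{(\varepsilon z,\,w)}{\sqrt{1+\varepsilon^2\|z\|^2}}$$
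is a diffeomorphism from $\mathcal M$ onto a subset of $\mathbb S$ of full measure. It pulls $N\tau$ back to $(1+\varepsilon^2\|z\|^2)^{-d/2}\nu$, where $\nu$ is a fixed multiple of $dz\,dw$. The density tends to one uniformly on compact sets.

If $w_1>0$, then $\tan\theta=\varepsilon\|z\|/w_1$. A cap of small radius $\theta$ in $\mathbb S^m$ has measure asymptotic to $c_m\theta^m$. So, pointwise on $\{w_1>0\}$,
$$(Nt,\,W)\circ\Phi_\varepsilon\to(T,\,w),\qquad T=c_m(\|z\|/w_1)^m .$$
If $w_1\le 0$, then $t\ge1/2$ almost everywhere, and we set $T=\infty$.

Under $N\tau$, the pair $(Nt,W)$ has law $\mathrm{Leb}_{[0,N]}\otimes\mathrm{Law}(W)$. For each $C$, the sets $\{Nt\le C\}$ pull back into one compact subset of $\mathcal M$ once $N$ is large. Passing to the limit against compactly supported continuous functions, we find that under $\nu$ restricted to $\{w_1>0\}$, the pair $(T,w)$ has law $\mathrm{Leb}_{[0,\infty)}\otimes\mathrm{Law}(W)$.

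Fix $k$, and apply $\Phi_\varepsilon$ to each of the first $k$ tokens. By (9), $F_{[k]}\circ\Phi_\varepsilon$ converges boundedly and almost everywhere to
$$F^\infty=(-1)^{k-1}\sum_{i\le k}\xi(w_i)\,e^{-T_i}\prod_{j\ne i}\mathbf 1[T_j<T_i],$$
where terms with $T_i=\infty$ are zero. Its norm is
$$\|F^\infty\|^2_{L^2(\nu^{\otimes k})}=k\sigma^2\int_0^\infty T^{k-1}e^{-2T}\,dT=k!\,2^{-k}\sigma^2 .$$
Since $\binom Nk\sim N^k/k!$, Fatou's lemma gives
$$\liminf_N\binom Nk\|F_{[k]}\|^2\ge2^{-k}\sigma^2 .$$
By (10), $\limsup_N\operatorname{dist}^2(F,\mathcal R_N)\le2^{-r}\sigma^2$.

**Step 4: rank-$r$ attention vanishes under magnification.**

**Lemma 11.** *Let $k\ge\kappa$, and let $g_N\in\mathcal R_k$ satisfy $\sup_NN^k\|g_N\|^2<\infty$. Then $g_N\circ\Phi_\varepsilon\to0$ weakly in $L^2(C,\nu^{\otimes k})$ for every compact $C\subset\mathcal M^k$.*

*Proof.* On each compact set, the limit superior of the norms of $g_N\circ\Phi_\varepsilon$ is bounded by a constant that does not depend on the set. So every subsequence has a further subsequence that converges weakly, on all compact sets, to some $G\in L^2(\nu^{\otimes k})$. We show that $G=0$.

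Apply Lemma 7 with $E$ spanned by $\kappa$ coordinates of $\mathbb R^m$ and $\kappa$ coordinates of $\mathbb R^{d-m}$. If $a$ and $b$ belong to the same factor, then the expression for $L_{ab}$ in the coordinates $(z,w)$ does not depend on $\varepsilon$. If $a$ belongs to the first factor and $b$ to the second, then
$$L_{ab}=\sum_{i\le\kappa}\Big[-\varepsilon^{-1}w_{ib}\,\partial_{z_{ia}}+\varepsilon z_{ia}\big((e_b-w_{ib}w_i)\cdot\partial_{w_i}-w_{ib}\,z_i\cdot\partial_{z_i}\big)\Big].$$
Hence $\varepsilon^{3\kappa}Z$ is a polynomial in $\varepsilon$ whose coefficients are smooth differential operators on $\mathcal M^k$.

Only $\operatorname{Pf}(L)^3$ contributes to the constant term, and only through the commuting fields $-w_{ib}\partial_{z_{ia}}$. A skew-symmetric matrix with zero diagonal blocks and off-diagonal block $B$ has Pfaffian $\pm\det B$. So the constant term is
$$Z_0=\pm\det(w_{ib})^3\,\det(\partial_{z_{ia}})^3,$$
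where both determinants are $\kappa\times\kappa$. Passing to the limit in $\varepsilon^{3\kappa}Zg_N=0$ against compactly supported test functions gives $Z_0G=0$.

Now take the Fourier transform in $z=(z_1,\dots,z_k)$. We obtain
$$\det(w_{ib})^3\det(\zeta_{ia})^3\,\widehat G(\zeta,w)=0 .$$
Both determinants are nonzero almost everywhere, and $\widehat G$ is an $L^2$ function. Thus $G=0$. ∎

Fix $k>r$, and let $g_N$ be the orthogonal projection of $F_{[k]}$ onto $\mathcal R_k$. Lemma 11 applies, since
$$\binom Nk\|g_N\|^2\le\binom Nk\|F_{[k]}\|^2\le\sigma^2 .$$
So $(F_{[k]}-g_N)\circ\Phi_\varepsilon$ converges weakly to $F^\infty$ on compact sets. By lower semicontinuity of the norm, and exhausting $\mathcal M^k$ by compact sets,
$$\liminf_N\binom Nk\operatorname{dist}^2(F_{[k]},\mathcal R_k)\ge\frac{\|F^\infty\|^2}{k!}=2^{-k}\sigma^2 .$$
Summing over $k>r$ in (10) gives $\liminf_N\operatorname{dist}^2(F,\mathcal R_N)\ge2^{-r}\sigma^2$. This proves (8).

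**Step 5: uniformity in $d$.** Fix $d_0\ge R+r$. In dimension $d_0$, a coordinate in $\ker P$ has $\sigma^2=1/d_0$. So (8) gives $e_N(d_0)\to2^{-r}/d_0$. By Lemma 10 and Theorem 4, for all $d\ge d_0$,
$$\Big(1-\frac R{d_0}\Big)\Big(1-\frac1{d_0}\Big)2^{-r}-o(1)\ \le\ \mathcal E_r(f_{R,\infty})\ \le\ 2^{-r},$$
where the $o(1)$ term does not depend on $d$.

Since $(\mathbb E\|Px\|)^2\le R/d$, the claimed limit lies between $2^{-r}(1-R/d)$ and $2^{-r}$. For all $d\ge d_0$, it therefore differs from $\mathcal E_r(f_{R,\infty})$ by at most $(R+1)/d_0+o(1)$. The finitely many $d<d_0$ are covered by (8). Letting $d_0\to\infty$ completes the proof. ∎
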